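# One Open-Loop Schedule of Heterogeneous Gains Synchronizes Every Strongly Connected Network From Almost Every Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical agents that steer by the Kuramoto law can be trapped in nonsynchronized formations, even on a ring of five. We show that these traps can be removed through the controller gains alone. There is one list of functions of time $K_1(t),K_2(t),\dots$, with values in $\{-1,0,1\}$, under which the headings converge to a common direction from almost every initial state. The same list works for every number of agents and every fixed, strongly connected, positively weighted digraph. Each agent needs only its index and a common clock. On a ring of five or more agents, gains that are homogeneous, or constant, or never repulsive all fail. For three or more agents and a given compact set of networks, the final direction can be made to approximate in measure any rule that commutes with rotations and reflections. For a known undirected network with nondegenerate equilibria, the gains can be periodic and the convergence exponential. These are existence results, and we give no bound on the synchronization time.

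## I. Introduction

A group of vehicles is synchronized when all of them travel in the same direction. The standard way to reach this state is the Kuramoto steering law, in which each agent turns at a rate proportional to the sum of the sines of its neighbors' relative headings [2]. Jain and Ghose [1] gave each agent its own constant gain. They showed that, for headings starting in an open semicircle, attractive gains select the final direction within the initial arc. They also observed that a repulsive gain enlarges the set of reachable directions, and proved this for two agents.

Outside a semicircle the situation is different. Theorem II.2 of [1] asserts synchronization on every connected undirected graph under attractive gains, but that conclusion holds only locally. A ring of five agents has a stable twisted state, in which consecutive headings differ by $2\pi/5$ [3], [4]. This paper asks whether heterogeneous gains can make the conclusion true for almost all initial states.

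There are two reasons to ask. First, a gain is the simplest part of a controller to alter. It requires no additional sensing or communication, and the agent need not distinguish among its neighbors. Second, the gains are meant to determine the final direction, and this is only possible where the group synchronizes.

Earlier work on global synchronization restricts either the graph or the protocol. With uniform gains, almost every state synchronizes on trees and complete graphs [4], and expanders have no spurious energy minima [6]. The sharp minimum-degree fraction that guarantees almost global synchronization is $0.6929\ldots$, a recent result of Huang [5], who credits O'Keeffe with an independent proof. For general graphs, Sarlette and Sepulchre [4] describe three remedies: reshaping the coupling function, selecting neighbors at random, and exchanging auxiliary variables [7]. Each changes the signal an agent receives. Constant gains of both signs on the complete graph are studied in [8]. Gains computed by feedback of the full state are tested numerically in [9], and periodic modulation of individual links is used in [10] to stabilize cluster states locally. We know of no earlier result in which gains alone synchronize arbitrary graphs.

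We prove the following.

1. One open-loop schedule synchronizes every fixed, strongly connected, weighted network from an open set of initial states of full measure (Theorem IV.1).
2. On an undirected network with a nondegenerate nonsynchronized energy minimum, the gains must be heterogeneous, must vary in time, and must sometimes be repulsive (Theorem II.1).
3. For $N\ge3$ and a compact set of networks, the final direction can approximate in measure any rule allowed by symmetry (Theorem IV.2).
4. For a known undirected network with nondegenerate equilibria, a periodic schedule suffices (Theorem V.1). This covers almost every weighting of every connected graph.

The proofs rest on the fact that, away from the equilibria, switching the gains can imitate any steering law with the right symmetry, whatever the unknown network is. Controlling a whole flow through approximation in a Lie algebra follows Agrachev and Sarychev [11]; see [12] for recent examples. The main algebraic tool, a polynomial identity that turns brackets into multiplication by functions, is due to Razmyslov [13]. We prove the version we need.

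Section II gives the model and the obstruction. Section III determines which steering laws the gains can imitate. Section IV treats synchronization and the final direction, Section V periodic gains, and Section VI bounded inputs. Section VII concludes.

## II. System Description and Problem Formulation

### A. System Model

Agent $k\in\{1,\dots,N\}$ has position $r_k\in\mathbb C$ and heading $\theta_k$, and obeys
$$
\dot r_k=e^{i\theta_k},\qquad \dot\theta_k=-K_k(t)\,g_k,\qquad g_k=\sum_{j}w_{kj}\sin(\theta_j-\theta_k). \tag{1}
$$
As in [1], a negative gain is attractive. The weights are constant, with $w_{kj}\ge0$ and $w_{kk}=0$. Agent $j$ is a *neighbor* of $k$ if $w_{kj}>0$. A *network* is a weight matrix $w$ of size $N\ge2$ whose digraph is strongly connected. We write $\mathcal W_N$ for the networks of size $N$. A compact set of networks may contain finitely many different sizes.

An initial state *synchronizes* if all $\theta_k(t)$ converge to one limit $\theta_c$.

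A *schedule* is a list of piecewise constant functions $K_1,K_2,\dots$ with values in $\{-1,0,1\}$. It has finitely many switches in bounded time, and at most one $K_k$ is nonzero at any instant. It is *finite* if it is defined on a bounded interval. A network of size $N$ uses the first $N$ functions.

### B. Notations

We use the maximum norm, the normalized Lebesgue measure $\mu$ on $\mathbb T^N$, and $\mathbf 1=(1,\dots,1)^T$. The *spread* $\Delta(\theta)$ is the length of the shortest arc containing all headings.

Put $n=N-1$. The relative headings $x_i=\theta_i-\theta_N$, $i\le n$, are coordinates on $M=\mathbb T^n$, and synchronization is the point $x=0$.

A *field* is a smooth vector field on $\mathbb T^N$ that is invariant under common rotation, that is, a map $U:M\to\mathbb R^N$. It is *symmetric* if $U(-x)=-U(x)$. Its projection to $M$ is $\hat U=\sum_{i\le n}(U_i-U_N)\partial_i$, and
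$$[U,U']=\hat UU'-\hat U'U .$$
Fields with $\hat U=0$ have the form $f\mathbf 1$ and are called *vertical*. A vector field on $M$ is identified with the field whose last component is zero. We write $E=\sum_{i\le n}x_i\partial_i$ near $x=0$, and $e^{tU}$ for the flow of $U$.

Let $\mathfrak F$ be the free real Lie algebra on symbols $X_1,X_2,\dots$. On a network $w$ we interpret $X_k$ as $g_k\,\partial/\partial\theta_k$, and as zero if $k>N$. Each $Z\in\mathfrak F$ then gives a symmetric analytic field $Z^w$. We drop the superscript when it is clear. The sum $X=\sum_kX_k$, taken over the agents under consideration, is the usual Kuramoto field.

All $Z^w$ vanish on the equilibrium set $C_w=\{g=0\}$, which we view in $\mathbb T^N$ or in $M$. This set contains every point with $x=-x$.

### C. Background

The following local result is standard ([15], [4, Prop. 4.1]). Inside a semicircle the flow is a linear consensus system with weights comparable to $w$.

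**Lemma II.1.** *Let $\mathcal N$ be a compact set of networks and $\Delta_*<\pi$. Under $X$, a state with $\Delta\le\Delta_*$ stays in its initial arc, and $\Delta(\theta(t))\le c\,e^{-t/c}\Delta(\theta(0))$, where $c$ depends only on $\mathcal N$ and $\Delta_*$.*

In particular, $g\neq0$ where $0<\Delta<\pi$. The next lemma is also standard (compare [11]).

**Lemma II.2.** *Let $\mathcal N$ be compact, $Z\in\mathfrak F$ and $T,\eta>0$. There are a finite schedule, with flow $\Phi_t$ for $0\le t\le T'$, and times $s(t)\in[0,T]$ with $s(T')=T$, such that $\Phi_t$ is $\eta$-close to $e^{s(t)Z}$ in $C^1$ for all $t$ and all $w\in\mathcal N$. In particular,*
$$|\Phi_t\theta-e^{s(t)Z}\theta|\le\eta\,\Delta(\theta)\qquad\text{if }\Delta(\theta)<\pi. \tag{2}$$

*Proof.* The claim holds for real multiples of the $X_k$. Suppose it holds for the multiples of $Z$ and $Z'$. In $C^1$, the product $e^{hZ}e^{hZ'}$ differs from $e^{h(Z+Z')}$ by $O(h^2)$. The group commutator of $e^{\sqrt hZ}$ and $e^{\sqrt hZ'}$, in the appropriate order, differs from $e^{h[Z,Z']}$ by $O(h^{3/2})$. After $T/h$ repetitions, every intermediate map is within $O(\sqrt h)$ of the limiting flow. Fix a small $h$ and replace each of the finitely many factors by a schedule. Estimate (2) follows because both maps fix every synchronized state. ∎

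For an undirected network, meaning $w=w^T$, we have $g=-\nabla W$ with
$$W=\sum_{j<k}w_{kj}\bigl(1-\cos(\theta_j-\theta_k)\bigr).$$

**Theorem II.1.** *Let $w$ be undirected, and suppose $W$ has a nondegenerate local minimum $p\ne0$ on $M$, as it does on the unit-weight ring with $N\ge5$. Let the gains be locally integrable. A set of initial states of positive measure fails to synchronize in each of the following cases:*

*(i) $K_k(t)\le0$ for all $k$ and $t$;*

*(ii) $K_1(t)=\dots=K_N(t)$ for all $t$;*

*(iii) the gains are constant, of any signs.*

*Proof.* In case (i), $\dot W=\sum_kK_kg_k^2\le0$, so a neighborhood of $p$ is trapped.

In case (ii), each solution stays on one complete trajectory of $X$. The basin of $p$ under $X$ is therefore invariant. It is open and does not meet $\{\Delta<\pi\}$.

In case (iii), note that $g\perp\mathbf 1$. If $\sum_kK_kv_k^2\le0$ for all $v\perp\mathbf1$, then again $\dot W\le0$. Otherwise, let $L$ be the Laplacian and $K=\operatorname{diag}(K_k)$. The symmetric matrix $L^{1/2}KL^{1/2}$ has a positive eigenvalue, and hence so does the linearization $KL$ at synchronization. By the center-stable manifold theorem [16], the states that synchronize form a null set. ∎

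### D. Problem Description

We seek gains that depend only on time and on the agent's index, and under which almost every initial state synchronizes. No gain can move a state in $C_w$, so an exceptional set is unavoidable. By Theorem II.1, the gains must differ between agents, vary in time, and take positive values.

## III. Steering Laws Reachable Through the Gains

Throughout this section $N\ge3$, so $n\ge2$.

### A. Reachable Headings

**Lemma III.1.** *Let $w\in\mathcal W_N$. The real algebraic set $C_w\subset\mathbb T^N$ has dimension at most $N-2$. Any two states outside $C_w$ are joined by a finite schedule.*

*Proof.* Suppose $C_w$ contains a piece of a hypersurface. We may take it to be a graph on which some $\theta_k$ is a function of the other headings.

For $j\ne k$, write $g_j=w_{jk}\sin(\theta_k-\theta_j)+g_j'$, where $g'_j$ does not involve $\theta_k$. If $w_{jk}=0$, then $g_j$ vanishes on an open set, which is impossible. So $\sin(\theta_k-\theta_j)=s_j:=-g_j'/w_{jk}$ on the hypersurface. For distinct $i,j\neq k$ this gives
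$$s_i^2+s_j^2-2s_is_j\cos(\theta_i-\theta_j)=\sin^2(\theta_i-\theta_j).$$
By analyticity this holds for all values of the headings other than $\theta_k$. Set $\theta_i=t$ and the others to zero. With $\alpha_i=\sum_{l\ne k}w_{il}/w_{ik}$ and $\beta=w_{ji}/w_{jk}$, we obtain $\alpha_i^2+\beta^2+2\alpha_i\beta\cos t=1$ for all $t$. Hence $\alpha_iw_{ji}=0$.

If every $\alpha_i$ were positive, all these $w_{ji}$ would vanish, forcing every $\alpha_j=0$. So some agent $i$ has $k$ as its only neighbor, and $\theta_k=\theta_i \pmod\pi$ on the hypersurface. The equation $g_k=0$ then shows that $i$ is the only neighbor of $k$. This contradicts strong connectivity, and the dimension bound follows.

Now let $\theta\notin C_w$ and $S=\{k:g_k(\theta)\ne0\}$. If $S$ omits an agent, then some $k\notin S$ has a neighbor $j\in S$. A short run of $X_j$ changes $\theta_j$, makes $g_k$ nonzero, and so enlarges $S$. We thus reach a state where every $g_k\neq0$, and from it a full neighborhood is reachable. Schedules are reversible, so the classes of mutually reachable states outside $C_w$ are open. The complement of $C_w$ is connected by the dimension bound, so there is only one class. ∎

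### B. Reachable Jets

**Lemma III.2.** *Let $w\in\mathcal W_N$. Every nonzero homogeneous polynomial map $\mathbb R^n\to\mathbb R^N$ of odd degree is the leading Taylor term at $x=0$ of some $Z^w$.*

*Proof.* Let $\mathfrak h_r$ be the space of degree-$r$ terms of those $Z^w$ that have no terms of lower degree. Then $[\mathfrak h_r,\mathfrak h_s]\subset\mathfrak h_{r+s-1}$.

*Degree one.* The linear part of $X_k$ is the matrix $T_k=e_k\ell_k$, where $\ell_k(\theta)=\sum_jw_{kj}(\theta_j-\theta_k)$. Put $\kappa_k=\sum_jw_{kj}$. Then $\Pi=-T_k/\kappa_k$ is a projection of rank one, and for any matrix $B$,
$$2\Pi B=[\Pi,B]+[\Pi,[\Pi,B]]+2\Pi B\Pi,\qquad \Pi B\Pi\in\mathbb R\Pi .$$
So $\mathfrak h_1$ is closed under left multiplication by each $T_k$. Since $T_je_l\ell_k=w_{jl}e_j\ell_k$ for $j\ne l$, strong connectivity puts every $e_j\ell_k$ in $\mathfrak h_1$. The $\ell_k$ span the linear forms that vanish on $\mathbf1$. Hence $\mathfrak h_1$ contains all linear fields.

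Each projection $\hat{\mathfrak h}_r$ is therefore a $\mathfrak{gl}_n$-module. The homogeneous vector fields of degree $r$ on $\mathbb R^n$ split into two nonisomorphic irreducible modules: the divergence-free fields and the polynomial multiples of $E$. It follows that $\hat{\mathfrak h}_r$ is everything as soon as it contains a field of constant direction with nonzero divergence.

*Degree three.* Suppose first that some agent $k$ has at least two neighbors, and relabel so that $k\ne N$. Choose $\tilde E\in\mathfrak F$ with expansion $E+E_3+\cdots$. Since $[E,T_k]=0$, the space $\mathfrak h_3$ contains the cubic term of $[\tilde E,X_k]$, which is
$$2X_k^{(3)}+[E_3,T_k].$$
Here $X_k^{(3)}$ is the cubic term of $X_k$. Let $\bar\theta=\sum_jw_{kj}\theta_j/\kappa_k$, $u=\theta_k-\bar\theta$ and $y_j=\theta_j-\bar\theta$. In the coordinates $u$ and $(x_i)_{i\ne k}$,
$$T_k=-\kappa_ku\,\partial_u,\qquad X_k^{(3)}=-\tfrac16\sum_jw_{kj}(y_j-u)^3\,\partial_u .$$
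The operator $\operatorname{ad}T_k$ is diagonalizable and preserves $\hat{\mathfrak h}_3$. Projecting onto its kernel removes $[\hat E_3,T_k]$ and leaves
$$\Bigl(\sum_jw_{kj}y_j^2\Bigr)u\,\partial_u\in\hat{\mathfrak h}_3 .$$
Its divergence is nonzero because $k$ has at least two neighbors.

Otherwise the graph is a directed cycle. Let $j$ be the neighbor of $k\neq N$, and let $l\ne k$ be the neighbor of $j$. Put $a=\theta_j-\theta_k$ and $b=\theta_l-\theta_j$, and rescale the generators to unit weights. Then $Y=[X_j,X_k]=\sin b\cos a\,\partial_k$ and
$$[X_k,Y]-Y=\sin b\,(1-\cos a)\,\partial_k .$$
The leading term $\frac12ba^2\partial_k$ has nonzero divergence. In both cases $\hat{\mathfrak h}_3$ is everything.

*Higher degrees.* The identity $[x_2^3\partial_1,x_1^r\partial_1]=r\,x_2^3x_1^{r-1}\partial_1$ shows by induction that $\hat{\mathfrak h}_r$ is everything for all odd $r$. Finally, $[U,x_1\mathbf 1]=(\hat Ux_1)\mathbf1$ for $U\in\mathfrak h_r$, which supplies all vertical terms. ∎

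**Lemma III.3.** *Let $w\in\mathcal W_N$, $p\in M\setminus C_w$ and $r\ge0$. Every $r$-jet at $p$ of a field is the $r$-jet of some $Z^w$.*

*Proof.* Fix $v\ne0$ in $\mathbb R^n$. Odd polynomial maps realize every $r$-jet at $v$. Choose homogeneous ones $U_i$, of degrees $r_i$, whose jets form a basis, and choose $Z_i$ with leading terms $U_i$. As $\varepsilon\to0$, the maps $\varepsilon^{-r_i}Z_i(\varepsilon x)$ converge to $U_i(x)$ with all derivatives. So the claim holds at $\varepsilon v$ for small $\varepsilon$.

Suppose the claim holds at $e^{t_0\hat X_k}p$. Let $\lambda$ be a linear form on $r$-jets at $p$ that annihilates every $Z^w$. The function $t\mapsto\lambda((e^{tX_k})^*Z)$ is analytic, and its derivatives at zero are $\lambda((\operatorname{ad}X_k)^jZ)=0$. It therefore vanishes at $t_0$ for every $Z$, which forces $\lambda=0$. So the claim holds at $p$, and Lemma III.1 carries it to all of $M\setminus C_w$. ∎

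### C. Brackets That Act as Multiplication

The next lemma and the method of its proof are Razmyslov's [13], adapted to fields with a vertical component.

**Lemma III.4.** *For each $N\ge3$ there is a multilinear polynomial $P$ in noncommuting variables such that $\Lambda=P(\operatorname{ad}U_1,\dots,\operatorname{ad}U_s)$ has the following properties.*

*(a) For fields on $\mathbb T^N$, we have $\widehat{\Lambda U}=\phi\,\hat U$. The function $\phi=\phi(U_1,\dots,U_s)$ is a fixed nonzero multilinear form in the 2-jets of the $\hat U_i$, and it vanishes at their common zeros.*

*(b) For fields on $\mathbb T^N$, $\Lambda$ annihilates every vertical field.*

*(c) For fields on $\mathbb T^{N'}$ with $N'<N$, we have $\Lambda=0$.*

*Proof.* Put $m=n^2+2n$. Call a multilinear polynomial *blocked* if its variables split into sets of size $m$ and it is alternating in each set.

*Counting derivatives.* Let $P$ be blocked. Each monomial of $\widehat{\Lambda U}$ contains one component of each field and $s$ derivatives in total. By alternation, two fields of one block cannot occur with the same component and the same derivative. So at most $n$ fields of a block are undifferentiated, and at most $n^2$ are differentiated once. The block thus carries at least $2m-2n-n^2=m$ derivatives.

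Equality must hold in every block. Hence $\hat U$ is not differentiated, no $\hat U_i$ is differentiated more than twice, and some $\hat U_i$ is undifferentiated. This gives (a) with a matrix $R$, possibly zero, in place of $\phi$.

In $\Lambda(f\mathbf 1)$ every term differentiates $f$, while the blocks use all $s$ derivatives. This gives (b). On $\mathbb T^{N'}$, fields have at most $n$ components and depend on at most $n-1$ variables. A block then needs at least $2m-2n-n(n-1)>m$ derivatives, which gives (c).

*A blocked polynomial that does not vanish.* Let $\mathfrak k=\mathfrak{su}(n+1)$, of dimension $m$. Use the inner product $\langle a,b\rangle=-\operatorname{tr}(\operatorname{ad}a\operatorname{ad}b)$ and an orthonormal basis $\mathbf b=(b_1,\dots,b_m)$. We evaluate polynomials on $\mathfrak k$ through $\operatorname{ad}$.

The matrices $\operatorname{ad}b_i$ are linearly independent. So, for suitable matrix units $B_i$,
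$$\sum_\sigma\operatorname{sgn}(\sigma)\,B_0\operatorname{ad}b_{\sigma(1)}B_1\cdots\operatorname{ad}b_{\sigma(m)}B_m\ne0 .$$
By Burnside's theorem, each $B_i$ is a polynomial in the operators $\operatorname{ad}a$. Expanding and keeping one nonzero term gives a multilinear polynomial $f(u_1,\dots,u_m;v_1,\dots,v_q)$ that is alternating in $u$ and nonzero on $\mathfrak k$.

Let $f^*$ be $f$ with its products reversed, multiplied by $(-1)^{m+q}$. It evaluates to the adjoint operator. Put $G=f^*(u';v')f(u;v)$. Set $u=u'=\mathbf b$, and sum over $v_i=v_i'\in\mathbf b$ for each $i$. The result is nonzero, positive semidefinite and $\operatorname{Ad}$-invariant, so it is a positive scalar.

It remains to absorb the pairs $(v_i,v_i')$ into blocks. For new variables $a,a'$, the polynomial
$$-\sum_jG(u_1,\dots,[a,[a',u_j]],\dots,u_m;\dots)$$
is again alternating in $u$, and on $\mathfrak k$ it equals $\langle a,a'\rangle G$. Apply this operation with $m-1$ new pairs $(a_j,a_j')$. Then alternate over $\{v_1,a_2,\dots,a_m\}$ and over $\{v_1',a_2',\dots,a_m'\}$. Evaluating both new blocks at $\mathbf b$ gives $(m-1)!$ times the sum over $v_1=v_1'\in\mathbf b$. Repeating this for each pair produces a blocked polynomial whose value is a nonzero scalar.

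By alternation and complexification, its value is a nonzero scalar whenever every block is a basis of $\mathfrak{sl}_{n+1}(\mathbb C)$. The vector fields $\partial_i$, $x_j\partial_i$, $x_jE$ form such a basis. Hence $R$ takes a nonzero scalar value.

*Making $R$ scalar.* The span of the values of $R$ contains the identity and is invariant under conjugation. So it consists either of the scalars or of all $n\times n$ matrices. In the first case we are done. In the second, substitute copies of $P$, in disjoint variables, into a multilinear central polynomial for $n\times n$ matrices. This is a polynomial whose values are scalar and not all zero [13], [14]. The result is blocked and satisfies (a). ∎

### D. Approximation on an Unknown Network

Fix $\bar N\ge N$, and define two ideals of $\mathfrak F$:

- $\mathcal I$ consists of those $Z$ whose linear part at synchronization is zero on every network of size at most $\bar N$;
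- $\mathcal J$ consists of those $Z\in\mathcal I$ that vanish identically on every network of size less than $N$.

Let $\mathcal N\subset\mathcal W_N$ be compact, and put $\Omega=\{(w,x)\in\mathcal N\times M:g\ne0\}$. We work with functions and fields on $\mathcal N\times M$ that are continuous maps from $\mathcal N$ into $C^\infty(M)$. Convergence means uniform convergence of every $x$-derivative, and a bar denotes closure. For a set $O$, write $O^\pm$ for its union with its image under $x\mapsto-x$.

**Theorem III.1.** *Every family $Y(w,\cdot)$ of symmetric fields whose support lies in $\Omega$ belongs to $\bar{\mathcal J}$.*

*Proof.* **Step 1: $\hat{\mathcal I}$ spans the tangent space at every $(w,p)\in\Omega$.** Let $q=\bar N^2+1$. By Lemma III.2, choose $\tilde E,Y_0,Y_1,\dots,Y_q\in\mathfrak F$ whose leading terms on $w$ are $E$, $x_1^{2q+1}\partial_1$ and $x_2^{2i+1}\partial_1$ for $1\le i\le q$. With $D=\operatorname{ad}\tilde E$, put
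$$Z=\sum_\sigma\operatorname{sgn}(\sigma)\,\operatorname{ad}(DY_{\sigma(1)})\operatorname{ad}(D^2Y_{\sigma(2)})\cdots\operatorname{ad}(D^qY_{\sigma(q)})\,Y_0 .$$
On a network of size at most $\bar N$, the linear part of $Z$ is an alternating function of $q$ matrices from a space of dimension less than $q$. So $Z\in\mathcal I$.

On $w$, the leading terms of $Y_1,\dots,Y_q$ commute, and they are eigenvectors of $\operatorname{ad}E$ with eigenvalues $2i$. The leading term of $Z$ is therefore $\det[(2i)^j]_{i,j=1}^q$ times a nonzero monomial multiple of $\partial_1$. Thus $\hat Z^w\not\equiv0$, and it vanishes to finite order at $p$.

By Lemma III.3, brackets with elements of $\mathfrak F$ lower this order to zero. One further bracket, with a field that vanishes at $p$ and has a prescribed linear part, then produces any tangent vector.

**Step 2: an algebra of multipliers.** Let $A$ be the algebra generated by the constants and the functions $\phi(Z_1,\dots,Z_s)$ with $Z_i\in\mathfrak F$. Its elements are polynomial in $w$ and are even trigonometric polynomials in $x$. Lemma III.4 gives $A\hat{\mathcal I}\subset\hat{\mathcal I}$. The Jacobi identity gives
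$$\hat Z\phi(Z_1,\dots,Z_s)=\sum_i\phi(Z_1,\dots,[Z,Z_i],\dots,Z_s),$$
so $A$ is closed under differentiation along every $\hat Z$. All the functions $\phi$ vanish outside $\Omega$. By Lemma III.3, at each point of $\Omega$ one of them is nonzero.

At $(w,p)\in\Omega$, the $x$-differentials of elements of $A$ span the cotangent space. Indeed, their span is invariant under the linear parts of the fields $\hat Z$ that vanish at $p$, hence under $\mathfrak{gl}_n$. If the span were zero, all iterated derivatives of each $a\in A$ would vanish at $p$, and $a(w,\cdot)$ would be constant. But some $\phi$ is nonzero at $p$ and zero at $0$.

**Step 3: $A$ separates $(w,p)\in\Omega$ from every $(w',p')\ne(w,\pm p)$.** Suppose all elements of $A$ agree at these two points. Then $(w',p')\in\Omega$. Choose $Z_1,\dots,Z_n$ whose projections form a basis at $(w,p)$. Put
$$\Gamma(t)=e^{t_1\hat Z_1^w}\cdots e^{t_n\hat Z_n^w}p,$$
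and define $\Gamma'$ in the same way from $(w',p')$.

For $a\in A$, the analytic functions $a(w,\Gamma(t))$ and $a(w',\Gamma'(t))$ have equal Taylor coefficients. So $\psi=\Gamma'\circ\Gamma^{-1}$ satisfies $a(w',\psi(x))=a(w,x)$ near $p$. Applying this to $a$ and to $\hat X_ka$, and using Step 2, we obtain
$$D\psi\,\hat X_k^w=\hat X_k^{w'}\circ\psi,\qquad k=1,\dots,N. \tag{3}$$

The directions of the $\hat X_k$ are $\partial_1,\dots,\partial_n$ and $\partial_1+\dots+\partial_n$. By (3) all of them are eigendirections of $D\psi$, so $D\psi$ is scalar. Since $n\ge2$, the scalar is constant, and $\psi(x)=\sigma x+b$. Step 2 shows that $\sigma\neq0$.

Now (3) reads $g_k(w',\sigma x+b)=\sigma g_k(w,x)$, and by analyticity it holds on all of $\mathbb R^n$. Put $b_N=0$ and differentiate in $\theta_j$, for $j\ne k$:
$$w'_{kj}\cos\bigl(\sigma(\theta_j-\theta_k)+b_j-b_k\bigr)=w_{kj}\cos(\theta_j-\theta_k).$$
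Thus $w'=w$, $\sigma=\pm1$, and $b_j=b_k \pmod{2\pi}$ along every arc. Hence $p'=\pm p$.

**Step 4: local density of $A$.** Fix $(w_0,p)\in\Omega$. Choose $y_1,\dots,y_n\in A$ that vanish there and have independent $x$-differentials. Take a closed neighborhood $O\subset\Omega$ that is a product $\mathcal N'\times B$ in the coordinates $(w,y)$, where $B$ is a small cube centered at $0$. We may assume that:

- $O$ is disjoint from its reflection;
- some $Z_1,\dots,Z_n\in\mathcal I$ project to a frame on $O$;
- some $\phi$ has no zero on $O$.

Let $A'$ be the closure of $A|_O$. By the Weierstrass theorem, it contains the reciprocal of each of its nowhere vanishing elements. Inverting the matrix $(\hat Z_jy_i)$ shows that $A'$ is closed under each $\partial/\partial y_i$.

Every $a\in A$ is holomorphic in $y$ on a polydisc that does not depend on $a$ or on $w$ near $w_0$. For small $B$, the series
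$$a(w,0)=\sum_\alpha\frac{(-y)^\alpha}{\alpha!}\,\partial_y^\alpha a(w,y)$$
therefore converges in $A'$. By Step 3, the functions $w\mapsto a(w,0)$ separate the points of $\mathcal N'$. By the Stone–Weierstrass theorem, $A'$ contains all continuous functions of $w$. It also contains the polynomials in $y$, so it is the whole function space on $O$.

By Step 3 and compactness, some sum of squares in $A$ vanishes at $(w_0,p)$ and exceeds $1$ outside the interior of $O^\pm$. Composing it with a smooth cutoff gives $\chi_0\in\bar A$ that is supported in $O^\pm$ and equals $1$ on a neighborhood $O_1\subset O$ of $(w_0,p)$. If $h$ is even and supported in $O_1^\pm$, choose $a_i\in A$ converging to $h$ on $O$. Then $\chi_0a_i\to h$, so $h\in\bar A$.

**Step 5: prescribing the projection.** Let $\Lambda$ be the operator of Lemma III.4 that belongs to the chosen $\phi$. It is a differential operator in $x$. It maps $\mathcal I$ into $\mathcal J$ by (c), and $\Lambda Z=\Lambda\hat Z$ by (b).

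Let $V$ be an odd family of vector fields on $M$ supported in $O_1^\pm$. Then $V/\phi=\sum_ih_i\hat Z_i$ with even coefficients $h_i$. By Step 4, this is a limit of elements of $\hat{\mathcal I}$. Hence
$$\tilde V:=\Lambda(V/\phi)\in\bar{\mathcal J}.$$
The field $\tilde V$ projects to $V$, and its support lies in that of $V$.

**Step 6: prescribing the vertical part.** Let $r$ bound the order of $\Lambda$. By Lemma III.3, choose $Z\in\mathfrak F$ with the same $(r+1)$-jet as $x_1\mathbf1$ at $(w_0,p)$. Let $V=\chi\hat Z$, where $\chi$ is an even cutoff supported in $O_1^\pm$ and equal to $1$ near $(w_0,p)$. Then $\tilde V$ has zero 1-jet at that point. So there is a smaller neighborhood $O_2$ such that, on $O_2^\pm$, we have $Z-\tilde V=f\mathbf1$ with $\partial_1f\ne0$.

Given an odd function $h$ supported in $O_2^\pm$, put $V'=(h/\partial_1f)\,\partial_1$. Since $\mathcal J$ is an ideal and the bracket is continuous,
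$$h\mathbf 1=[\tilde V',Z-\tilde V]\in\bar{\mathcal J}.$$
Together with Step 5, this proves the theorem for families supported in $O_2^\pm$. A finite even partition of unity gives the general case. ∎

## IV. Synchronization and Reachable Velocity Directions

### A. Synchronization on Every Network

We first imitate a prescribed flow on most states, without disturbing those that are already nearly synchronized.

**Lemma IV.1.** *Let $\mathcal N$ be a compact set of networks. For each size $N$ in it, let $F=F_N$ be a symmetric field, with $F_2=0$. Given $T,\varepsilon>0$, there is a finite schedule, with flow $\Phi_t$ and final map $\Phi$, such that for every $w\in\mathcal N$:*

*(a) $|\Phi\theta-e^{TF}\theta|<\varepsilon$ outside a set of measure less than $\varepsilon$.*

*If every $F_N$ vanishes on $\{\Delta\le2\}$, the schedule can be chosen so that also:*

*(b) $|\Phi_t\theta-\theta|\le\varepsilon\Delta(\theta)$ for all $t$, whenever $\Delta(\theta)\le1$.*

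*Proof.* Let $\bar N$ be the largest size in $\mathcal N$. We claim that for any $\gamma,\eta>0$ there is $Z\in\mathcal I$ that vanishes on networks of size two and satisfies, for all $w\in\mathcal N$,
$$|Z^w-F|\le\eta\quad\text{on }\{|g|\ge\gamma\}. \tag{4}$$
Under the additional hypothesis, we also claim
$$|Z^w|\le\eta\Delta\quad\text{on }\{\Delta\le2\}. \tag{5}$$

Start from $Z=0$ and treat the sizes $N=3,\dots,\bar N$ in increasing order. Suppose $Z\in\mathcal I$ works for sizes below $N$. On the members of $\mathcal N$ of size $N$, we have $|Z^w|\le c\Delta^2$ for some $c>0$, because $Z\in\mathcal I$. By Lemma II.1, the set
$$S=\{|g|\ge\gamma\}\cup\{\eta/(2c)\le\Delta\le2\}$$
is a compact subset of $\Omega$. Take an even cutoff $0\le\chi\le1$ that equals $1$ on $S$ and is supported in $\Omega$. Theorem III.1 gives $Z'\in\mathcal J$ within $\eta/2$ of $\chi(F-Z)$ in $C^1$. Then
$$Z+Z'-F=(1-\chi)(Z-F)+\text{error}.$$
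The error is at most $\eta/2$. It vanishes at synchronization, so it is also at most $\eta\Delta/2$ on $\{\Delta\le2\}$. Hence $Z+Z'$ satisfies (4) and, where required, (5) for size $N$. Smaller networks are unaffected, since $Z'\in\mathcal J$. This proves the claim.

For $N\ge3$, let $B_{w,\gamma}$ be the set of states whose $F$-trajectory on $[0,T]$ meets $\{|g|\le\gamma\}$. As $\gamma\to0$, these compact sets decrease to $\bigcup_{0\le t\le T}e^{-tF}C_w$, which is null by Lemma III.1. Also $B_{w',2\gamma}\subset B_{w,3\gamma}$ for $w'$ near $w$. By compactness, one $\gamma$ gives $\mu(B_{w,2\gamma})<\varepsilon$ for all these $w$.

Now take $\eta$ small, and apply Gronwall's inequality with the Lipschitz constant of $F$. Starting outside $B_{w,2\gamma}$, the trajectory of $Z^w$ stays in $\{|g|>\gamma\}$ and ends within $\varepsilon/2$ of $e^{TF}\theta$. Likewise, (5) bounds the displacement by $\varepsilon\Delta(\theta)/2$ when $\Delta(\theta)\le1$. Lemma II.2 turns the flow of $Z$ into the required schedule. ∎

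We will imitate the field
$$F^\star=\sum_k\sin(\theta_1-\theta_k)\,\partial/\partial\theta_k,$$
under which every agent follows agent 1. Its flow fixes $\theta_1$, preserves arcs shorter than $\pi$, and synchronizes almost every state.

**Lemma IV.2.** *Let $\mathcal N$ be a compact set of networks and $\varepsilon>0$. There is a finite schedule such that for every $w\in\mathcal N$:*

*(a) $\Delta(\Phi\theta)<1$ outside a set of measure less than $\varepsilon$;*

*(b) if $\Delta(\theta)\le1$, then $\Delta(\Phi\theta)\le\Delta(\theta)/2$, and $|\Phi_t\theta-\theta|\le2\Delta(\theta)$ for all $t$.*

*Proof.* For $N\ge3$ let $F_N=\beta F^\star$. Here $0\le\beta\le1$ is a smooth even function on $M$ that equals $0$ on $\{\Delta\le2\}$ and $1$ on $\{\Delta\ge5/2\}$. Almost every trajectory of $F_N$ enters $\{\Delta\le5/2\}$ and stays there.

Apply Lemma IV.1 with large $T$ and sufficiently small error, at most $1/10$. Outside a set of measure less than $\varepsilon$, the resulting state has $\Delta\le\Delta_*$, where $\Delta_*\in[3,\pi)$ does not depend on $w$. For $N=2$ this holds because $\{\Delta=\pi\}$ is null. A state with spread $\Delta\le1$ moves by at most $\Delta/10$, and its new spread is at most $1.2\Delta$.

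Next, by Lemma II.1, run $X$ long enough to divide every spread up to $\Delta_*$ by ten. Implement this flow by Lemma II.2 with $\eta=1/10$. By (2), a state entering this second part with spread $\Delta'\le\Delta_*$ moves by at most $1.1\Delta'$ and leaves with spread at most $0.3\Delta'$. Since $0.3\pi<1$, both claims follow. ∎

**Theorem IV.1.** *There is a schedule on $[0,\infty)$ with the following property. For every $N\ge2$ and every $w\in\mathcal W_N$, the initial states of (1) that synchronize contain an open subset of $\mathbb T^N$ of full measure.*

*Proof.* Let $\mathcal N_i$ consist of the networks of size at most $i+1$, with weights at most $i$, whose arcs of weight at least $1/i$ form a strongly connected graph. These sets are compact and increasing, and every network belongs to one of them.

We build the schedule in stages, separated by idle periods of unit length. Let $\Psi_i^w$ be the map produced by the first $i$ stages, with $\Psi_0^w$ the identity. The Jacobian determinant of $\Psi_{i-1}^w$ is bounded below by some $c_i>0$, uniformly for $w\in\mathcal N_i$. For stage $i$, use Lemma IV.2 with $\mathcal N_i$ and $\varepsilon=2^{-i}c_i$. Then
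$$\mu\{\theta:\Delta(\Psi_i^w\theta)\ge1\}<2^{-i}\qquad\text{for }w\in\mathcal N_i .$$

Fix $w\in\mathcal N_{i_0}$. The set $\bigcup_{i\ge i_0}\{\theta:\Delta(\Psi_i^w\theta)<1\}$ is open and has full measure. Take $\theta$ in it. From some stage on, each stage at least halves the spread, and moves every heading by at most twice the spread at the start of that stage. These displacements are summable. So the headings converge, and their limits coincide. ∎

**Remark IV.1.** The construction depends on time-varying strength in its later stages. The linearization of (1) at the twisted state of the unit ring equals its linearization at synchronization on the ring with weights $\cos(2\pi/N)$, for $N\ge5$. A periodic schedule that makes the second state exponentially stable also makes the first one exponentially stable. So no periodic schedule achieves Theorem IV.1 with exponentially stable synchronization on every network.

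### B. The Final Velocity Direction

For any open-loop gains, the flow of (1) commutes with rotations and reflections. The final direction, as a function of the initial headings, must therefore satisfy
$$\Theta(\pm\theta+c\mathbf 1)=\pm\Theta(\theta)+c . \tag{6}$$
Up to approximation in measure, there is no other restriction.

**Theorem IV.2.** *Let $N\ge3$, let $\mathcal N\subset\mathcal W_N$ be compact, and let $\varepsilon>0$. Let $\Theta:\mathbb T^N\to S^1$ be measurable and satisfy (6) for almost every $\theta$ and all $c$. The schedule of Theorem IV.1 can be chosen so that, for every $w\in\mathcal N$,*
$$|\theta_c-\Theta(\theta(0))|<\varepsilon$$
*outside a set of initial states of measure less than $\varepsilon$.*

*Proof.* By (6), $\Theta-\theta_1$ is an odd circle-valued function on $M$. On $\{0<x_1<\pi\}$, approximate a real lift of it in measure by a smooth function with compact support. Extend this function to an odd function $f$ on $M$.

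Put $\delta=\min(\varepsilon,1)/20$. For a good enough $f$ and large $T$, the map $e^{TF^\star}e^{f\mathbf1}$ carries $\theta$ to within $\delta$ of $\Theta(\theta)\mathbf1$, outside a set of measure less than $\varepsilon/2$.

Imitate these two flows in turn by Lemma IV.1(a). Choose the first accuracy using the Lipschitz constant of $e^{TF^\star}$. Choose the second using the Jacobian bound of the first schedule. For every $w\in\mathcal N$, and outside a set of measure less than $\varepsilon$, the state is then within $2\delta$ of $\Theta(\theta)\mathbf1$, and its spread is at most $4\delta$.

Continue with the stages of Theorem IV.1, enlarging each $\mathcal N_i$ to contain $\mathcal N$. They move the headings of such a state by at most $16\delta$ in total. ∎

For example, $\Theta=\arg\sum_ke^{i\theta_k}$ makes the group travel close to the initial direction of its centroid, although no agent measures that direction.

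## V. A Special Case With Periodic Gains

Call an undirected network *nondegenerate* if every critical point of $W$ on $M$ is nondegenerate.

**Theorem V.1.** *Let $w$ be a nondegenerate undirected network with $N\ge3$. There is a periodic schedule under which an open set of initial states of full measure synchronizes exponentially. The same schedule has this property for all networks sufficiently close to $w$.*

*Proof.* The set $C=C_w\subset M$ is finite. We first destabilize its spurious minima, and then connect these local dynamics by a global flow.

**Step 1: the linearizations.** For $p\in C$, let $\rho_p(Z)=D\hat Z(p)$. Up to the sign convention for brackets, this is a representation of $\mathfrak F$ on $\mathbb R^N/\mathbb R\mathbf1$. We have $\rho_p(X_k)=e_k\ell_k^p$, where
$$\ell_k^p(v)=\sum_jw_{kj}\cos(p_j-p_k)(v_j-v_k).$$
By nondegeneracy, the $\ell_k^p$ span the dual space, and the edges with nonzero cosine form a connected graph. So a nonzero invariant subspace contains one $e_k$, and then all of them. Thus $\rho_p$ is irreducible.

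At a local minimum, $\kappa_k(p):=\sum_jw_{kj}\cos(p_j-p_k)$ is positive for every $k$. The degree-one argument of Lemma III.2 then gives $\rho_p(\mathfrak F)=\mathfrak{gl}_n$.

The image of $\mathfrak F$ under $\bigoplus_p\rho_p$ has a faithful, completely reducible representation. It is therefore the direct sum of its center and simple ideals. At each local minimum $p$, exactly one simple ideal $\mathfrak s_p\cong\mathfrak{sl}_n(\mathbb R)$ acts nontrivially.

The component of $X_k$ in $\mathfrak s_p$ acts as the traceless part of $\rho_p(X_k)$. Its squared Killing norm is therefore $2(n-1)\kappa_k(p)^2$. If $\mathfrak s_p=\mathfrak s_0$, then $\kappa_k(p)=\kappa_k(0)$ for all $k$, which forces $p=0$.

In each distinct ideal $\mathfrak s_p$ belonging to a minimum $p\neq0$, choose a traceless diagonal matrix with no zero diagonal entry. Let $Z_1\in\mathfrak F$ represent the sum of these elements, and put $Z=X+\lambda Z_1$.

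Suppose one of these ideals acts nontrivially at $q\in C$. In dimension $n$, it acts by the standard representation or its dual, and the other simple ideals act trivially. For large $\lambda$, the matrix $\rho_q(Z)$ is then hyperbolic with an unstable eigenvalue. The remaining points of $C$ include $0$ and no other minimum. At these points $\rho_q(Z)=\rho_q(X)$, which is minus the Hessian of $W$.

So every point of $C$ is a hyperbolic zero of $\hat Z$, and $0$ is the only sink among them.

**Step 2: a Lyapunov function.** For $p\in C$, choose a nondegenerate quadratic form $Q_p=Q_{-p}$ that strictly decreases along $\rho_p(Z)$. Its index is the unstable dimension, which is at least one for $p\ne0$. We construct an even Morse function $f$ on $M$ whose only local minimum is $0$, and whose quadratic part at each $p\in C$ is $Q_p$, with no linear part.

Begin with $f=-\sum_i\cos x_i$. Suppose that, in a small chart centered at $p\neq0$, we have $f=a(u)+Q(v)$. Here $u\in\mathbb R$, and $Q$ is a nondegenerate form of index $i\ge1$ in $v\in\mathbb R^{n-1}$. Take a Morse function $\tilde a$ that is uniformly close to $a$, agrees with it outside a short interval, and has a local minimum or maximum at $0$, as desired. Replace $f$ by
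$$a+\beta(v)(\tilde a-a)+Q(v),$$
where $\beta$ is an even cutoff equal to $1$ near $v=0$. If $\tilde a-a$ is small, all critical points in the chart have $v=0$ and index $i$ or $i+1$. We may choose which index occurs at $p$, and no minimum is created.

If $p\ne-p$, then $p$ is a regular point of the starting function. Such a chart exists with $a$ affine and any $Q$, so we obtain any index from $1$ to $n$. Make the reflected change at $-p$.

If $p=-p\ne0$, use a Morse chart that commutes with the reflection, and take $\tilde a$ even and quadratic near zero. Each modification changes the index by one within $\{1,\dots,n\}$, and we repeat until it equals that of $Q_p$.

Finally, compose $f$ with an odd diffeomorphism that is supported near $C$, fixes $C$, and has suitable derivatives there. By Sylvester's law of inertia, this makes the quadratic parts equal to the $Q_p$.

**Step 3: the periodic schedule.** We have $\hat Zf<0$ on a punctured neighborhood of $C$. Let $0\le\chi\le1$ be an even cutoff supported in that neighborhood and equal to $1$ near $C$. Put
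$$V=\chi\hat Z-(1-\chi)\nabla f .$$
The zeros of $V$ are the critical points of $f$. They are hyperbolic, the only sink is $0$, and $Vf<0$ elsewhere. The field $V-\hat Z$ is odd and supported away from $C$. By Theorem III.1 and Lemma II.2, the map $e^V$ is a $C^1$ limit of maps of $M$ produced by finite schedules.

The nonwandering set of $e^V$ consists of finitely many hyperbolic fixed points, with no cycles. By Smale's $\Omega$-stability theorem [16], every $C^1$-close diffeomorphism has a nonwandering set consisting of nearby hyperbolic fixed points with the same indices.

Choose a schedule whose map is this close to $e^V$, and repeat it periodically. Every orbit converges to a fixed point. The only sink is $0$, and the stable manifolds of the other fixed points are null. In the open basin of $0$, the spread and hence the turn rates decay exponentially, so the headings converge exponentially. Closeness in $C^1$ persists under small changes of $w$. ∎

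**Corollary V.1.** *Theorem V.1 applies to almost every positive weighting of every connected undirected graph with $N\ge3$. It also applies to every unit-weight ring whose length is not divisible by four.*

*Proof.* Suppose $(w,x)\mapsto g\in\mathbf1^\perp$ is not a submersion at one of its zeros. Then a nonconstant vector $v$ lies in the kernel of the Hessian of $W$ and takes equal values at the ends of every edge with nonzero sine. Contract those edges. The vector $v$ gives a nonconstant null vector of the Laplacian of a connected multigraph with weights $\pm w_{kj}$.

By the matrix-tree theorem, a nonzero polynomial in $w$ then vanishes. There are only finitely many such polynomials. Outside their zero sets, parametric transversality shows that almost every $w$ is nondegenerate.

At an equilibrium of the unit ring, all consecutive heading differences have the same sine, and their cosines are $\pm c$. By the matrix-tree theorem, degeneracy requires $c=0$ or equally many signs of each kind. In either case the differences sum to $\pm N\pi/2$ modulo $2\pi$, so four divides $N$. ∎

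## VI. Bounded Control Input

Only one agent is active at a time. Changing the magnitude of its gain therefore only changes the speed at which the same path is traversed.

**Corollary VI.1.** *For any $a,b\in(0,1]$, Theorems IV.1, IV.2 and V.1 hold with gain values $\{-a,0,b\}$. The turn rates then satisfy $|\dot\theta_k|\le\max(a,b)\sum_jw_{kj}$.*

*Proof.* Lengthen the attractive intervals by the factor $1/a$ and the repulsive intervals by the factor $1/b$. ∎

Given a bound on the weighted degrees, any turn-rate limit can thus be met without saturation. The sign requirement is also sharp. Gains in $[-1,0]$ fail on a ring of five, whereas gains in $[-1,b]$ succeed on every network, for each $b>0$.

**Remark VI.1.** Gain errors were one motivation for [1]. An unknown constant positive factor in $K_k$ can be absorbed into row $k$ of $w$, so Theorem IV.1 tolerates such errors of any size. A common angular frequency $\omega_0$ is removed by passing to a rotating frame.

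## VII. Conclusions

Heterogeneous open-loop gains remove the dependence of almost global synchronization on the topology of a strongly connected network. One schedule serves all such networks, with the sinusoidal coupling unchanged. For three or more agents and a compact set of networks, the gains also set the final direction, approximately in measure, according to any rule that symmetry permits. For a known nondegenerate undirected network, periodic gains suffice.

The proofs give no estimate of the number of switches or of the synchronization time, and they assume a common clock. We have not shown that periodic gains suffice when equilibria are degenerate. Switching graphs, and rooted graphs that are not strongly connected, are also left open.
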